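\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\e}{{\rm e}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}

\begin{document}

\title{\bf Fermionic Matrix Field Theory\\ in the 't~Hooft Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study theories whose fields are $N\times N$ matrices of Grassmann variables. For multi-matrix and lattice models with a summable propagator and any even polynomial trace interaction, we prove that the perturbation series, which contains surfaces of every topology, converges in a domain of small complex 't~Hooft couplings that is independent of $N$ and of the volume. The optimally truncated genus expansion then gives the exact free energy up to $O(\sqrt N\,\e^{-N})$. By the same method we construct an asymptotically free Euclidean field theory uniformly in $N$. It is the two-dimensional non-abelian Thirring model with $N\geq4$ colours and $N$ flavours, an explicit fermion mass and a small renormalized coupling. Its correlation functions exist in infinite volume without an ultraviolet cutoff, cluster exponentially, and have genus expansions of the same accuracy. Its planar limit is not Gaussian.
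\end{abstract}

\tableofcontents

\section{Introduction and Summary}

The large $N$ expansion \cite{thooft} sorts the Feynman diagrams of a matrix theory by the genus of the surface on which they are drawn. It underlies the matrix description of two-dimensional gravity and the expected relation between gauge fields and strings. At fixed genus the number of diagrams grows only exponentially, and the planar term can be summed even in some renormalizable theories \cite{planar}. The sum over genera, however, generally diverges. To give it a meaning one needs a theory that exists at each finite $N$, together with estimates that are uniform in $N$. The asymptotically free planar $\phi^4$ theory of \cite{planar} shows the difficulty, since its potential has the wrong sign and its finite $N$ integral diverges.

Paniak and Szabo \cite{ps} proposed Grassmann matrices as a cure for such instabilities. They studied the adjoint fermion one-matrix model \cite{mz}
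\begin{equation}
Z_N=\int d\psi\,d\bar\psi~\exp\Bigl(N\sum_k\frac{g_k}k\,\tr(\bar\psi\psi)^k\Bigr),
\label{onemat}
\end{equation}
which is a polynomial in the couplings for every $N$. They argued that the cancellations caused by Fermi statistics should also control its large $N$ limit, and one of their motivations was the failure of bosonic models for target spaces of dimension greater than one. Their analysis, like that of \cite{acm}, depends on the exact solvability of a single matrix. For the quadratic potential their Toeplitz determinant is a generalized Hermite polynomial, whose zero-free region has since been found by Riemann-Hilbert methods \cite{buck}. In this paper we will prove that at weak coupling the cancellations occur in fermionic matrix models in any dimension, solvable or not, and that they survive the removal of the cutoff in an asymptotically free theory.

At fixed $N$, the convergence of fermionic perturbation theory follows from the Gram inequality. This is how the massive Gross-Neveu model was constructed \cite{gk,fmrs}, and Duch \cite{duch} has recently given a complete treatment of its infinite volume and ultraviolet limits. For vector fields the bounds can be made uniform in $N$ \cite{dr}. For a quartic matrix vertex, the same inequality only gives a radius of convergence of order $1/N$ in the 't~Hooft coupling. Uniform bounds for stable bosonic matrix integrals are supplied by the loop vertex expansion \cite{lve,gurau}, which has also been applied to a super-renormalizable matrix theory \cite{wang}. We know of no published construction of a just renormalizable local field theory of $N\times N$ matrices that is uniform in $N$.

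To state our results we need a precise notion of genus expansion. Let $\cA_n$ be the space of complex sequences $a=(a_N)_{N\geq n}$ for which there are coefficients $a^{(h)}$ with
\begin{equation}
\|a\|=3\,\sup_{H\geq0}\,\sup_{N\geq n}\,\frac{N^{2H}}{(2H)!}\,\Bigl|a_N-\sum_{h<H}a^{(h)}N^{-2h}\Bigr|<\infty .
\label{Anorm}
\end{equation}
Truncating at $H=\lfloor N/2\rfloor$ leaves an error of at most $\|a\|\sqrt N\,\e^{-N}$.

Let $\cX$ be a finite set of labels, such as pairs of a species and a lattice site, with a pseudometric $d$ which may vanish. For each $x\in\cX$ let $\psi_x$ be an $N\times N$ Grassmann matrix; conjugate fields carry their own labels. An antisymmetric matrix $C$ defines a Gaussian average by
\begin{equation}
\EE_C\bigl[(\psi_x)_{ij}(\psi_y)_{kl}\bigr]=\frac1N\,C_{xy}\,\delta_{il}\,\delta_{jk} .
\label{prop}
\end{equation}
We write $\tau=\frac1N\tr$. A {\it monomial} $P$ is a product of normalized traces $\tau$ of words in the $\psi_x$. It has $|P|$ letters, and $\diam P$ is the diameter of its set of labels. For a finite sum $V=\sum_Pg_PP$ of monomials of even positive degree, with complex coefficients independent of $N$, put
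\begin{equation}
\|V\|_\cX=\max_x\sum_{P\ni x}|g_P|\,13^{|P|}\,\e^{\diam P},\qquad Z_N=\EE_C\,\e^{N^2V}.
\end{equation}
Connected correlators in the interacting theory are denoted by $\langle\,\cdot\,;\dots;\,\cdot\,\rangle$.

\begin{theorem}
Suppose that $\max_x\sum_y|C_{xy}|\,\e^{d(x,y)}\leq1$ and $\|V\|_\cX\leq\frac12$. Then $Z_N\neq0$ for all $N\geq1$. The perturbation series of $F_N=N^{-2}\log Z_N$, and of $N^{2b-2}\langle P_1;\dots;P_b\rangle$ for even monomials $P_i$, converge in $\cA_1$, and
\begin{align}
\|F\|&\leq12\,|\cX|\,\|V\|_\cX,\label{Fbound}\\
\bigl\|N^{2b-2}\langle P_1;\dots;P_b\rangle\bigr\|&\leq6\cdot2^b\,(b-1)!\;\e^{-\diam(P_1\cdots P_b)}\prod_i\|P_i\|_\cX .\label{cumbound}
\end{align}
If all monomials are single traces, the coefficient of $N^{-2h}$ is the convergent sum of the connected ribbon graphs of genus $h$.
\end{theorem}

The condition on $C$ can be met by rescaling the fields whenever the weighted sum is bounded. The theorem thus covers (\ref{onemat}) as well as fermionic surfaces embedded in a lattice of any dimension.

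Our main result concerns the non-abelian Thirring model \cite{df} in the Veneziano limit \cite{ven}. Its fields are four Grassmann matrices $\Psi=(\psi_+,\psi_-,\bar\psi_+,\bar\psi_-)$ on $\mathbb R^2$. The row index of $\psi_\pm$ is colour and the column index is flavour. With $\partial_\pm=\partial_1\mp i\partial_2$, let $G^m_{t_0,t_1}$ be the covariance (\ref{prop}) which pairs $\psi_s(x)$ with $\bar\psi_{s'}(y)$ through $G_{ss'}(x-y)$, where
\begin{equation}
G_{\pm\pm}=-\partial_\pm Y,\qquad G_{\pm\mp}=mY,\qquad Y(x)=\int_{t_0}^{t_1}\frac{dt}{4\pi t}~\e^{-tm^2-|x|^2/4t}.
\label{dirac}
\end{equation}
There are no $\psi\psi$ or $\bar\psi\bar\psi$ pairings. The covariance $G^1_{16^{-J},\infty}$ is the Dirac propagator of unit mass with ultraviolet cutoff $4^J$. In terms of the colour currents $\cJ_\pm=\psi_\pm\bar\psi_\pm$, the mass term and the $su(N)$ current interaction are
\begin{equation}
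O_0=\int\tau(\bar\psi_+\psi_-+\bar\psi_-\psi_+),\qquad
O_1=\int\bigl[\tau(\cJ_+)\,\tau(\cJ_-)-\tau(\cJ_+\cJ_-)\bigr].
\end{equation}
The regularized model lives on a torus of side $\ell$. Its covariance is the periodization of $G^1_{16^{-J},\infty}$ and its weight is $\exp N^2(g^{(J)}O_1+\mu^{(J)}O_0)$. Since both indices run over $N$ values, the leading order in $N$ is a sum of planar diagrams, and not the bubble sum of a vector model.

Set
\begin{equation}
\lambda_j=(\lambda^{-1}+\beta j)^{-1},\qquad\beta=\frac{\log4}{2\pi}.
\end{equation}
For a permutation $\sigma$ of $\{1,\dots,n\}$, let $\tau_\sigma(X_1,\dots,X_n)$ be the product over its cycles of $\tau(X_kX_{\sigma(k)}\cdots)$.

\begin{theorem}
There is a number $\lambda_*>0$, independent of $N$, with the following property. For $0<\lambda<\lambda_*$ there are real bare couplings $g^{(J)},\mu^{(J)}\in\cA_4$, with $\|g^{(J)}-\lambda_J\|=O(\lambda_J^{11/8})$, such that:
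\begin{enumerate}
\item[(i)] For each $N\geq4$ and each $J$ the partition function is non-zero for large $\ell$. As $\ell\to\infty$ and then $J\to\infty$, all correlation functions converge to Euclidean covariant tempered distributions.
\item[(ii)] For Schwartz functions $\varphi_k:\mathbb R^2\to\mathbb C^4$, numerical matrices $X_k$ and $N\geq\max(n,4)$,
\begin{equation}
\bigl\langle\tr X_1\Psi(\varphi_1);\dots;\tr X_n\Psi(\varphi_n)\bigr\rangle=N^{2-n}\sum_\sigma\cG_\sigma(\varphi_1,\dots,\varphi_n)\,\tau_\sigma(X_1,\dots,X_n)
\label{colour}
\end{equation}
with $\cG_\sigma\in\cA_{\max(n,4)}$. For even monomials $P_i$ in smeared fields, $N^{2b-2}\langle P_1;\dots;P_b\rangle\in\cA_4$. In both cases the limit $J\to\infty$ holds in the norm (\ref{Anorm}), so it commutes with the genus expansion.
\item[(iii)] If the $\varphi_k$ have compact support and a non-empty proper subset of them is translated by $a$, then $\|\cG_\sigma\|=O(\e^{-|a|/2})$.
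\item[(iv)] For $n=4$ and a cyclic $\sigma$, the planar term $\cG_\sigma^{(0)}$ does not vanish identically.
\end{enumerate}
\end{theorem}

The mass is put in by hand and the coupling is small. We do not address reflection positivity, Borel summability in $1/N$, or the double scaling limits considered in \cite{ps}.

Both theorems come from applying the Pauli principle to a whole matrix instead of its entries. In the operator representation of Osterwalder and Schrader \cite{os}, a Gaussian Grassmann matrix has a norm that is bounded independently of $N$. Boundedness of matrices with fermionic entries is known in operator algebra theory; see Shlyakhtenko \cite{shl}. A spanning tree of a ribbon graph glues its vertices into a single monomial, so this norm controls the sum over all remaining lines and hence over all topologies. The idea of bounding the trace around a tree by operator norms is due to Rivasseau \cite{lve}, who used it for resolvents. Playing an a priori bound against polynomial dependence on $1/N$ is in the spirit of \cite{cgtv}. The multiscale scheme follows \cite{gk,gmr,duch}. Its new ingredient is a space of interactions, with coefficients in $\cA_4$, in which the loops are left unevaluated so that the operator bound can be used at every scale.

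The paper is organized as follows. In section 2 we prove the operator bound and derive the genus expansion of Gaussian averages. In section 3 we combine it with a tree formula and prove Theorem 1. In section 4 we set up the renormalization group and compute its one-loop term. In section 5 we solve the flow equations and prove Theorem 2. The passage from the torus to the plane is carried out in appendix A.

\section{Operator Representation of Gaussian Integrals}

In this section we will estimate the Gaussian average of a monomial of any length. We say that $C$ has {\it Gram constant} $\gamma$ if $C_{xy}=\langle u_x,v_y\rangle$ for vectors of norm at most $\gamma$ in a Hilbert space $\mathcal H$.

\subsection{Norm of a Grassmann Matrix}

Let $c_{ij}$ be $N^2$ canonical fermion annihilation operators, let $E_{ij}$ be the matrix units, and put $B=\sum_{i,j}E_{ij}\otimes c^*_{ij}$. The $c_{ij}$ generate a full matrix algebra, so $\|B\|$ may be computed in their finite-dimensional Fock space. The anticommutation relations give
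\begin{equation}
B^*B=N-Q,\qquad Q=\sum_{j,k}E_{jk}\otimes T_{kj},\qquad T_{kj}=\sum_ic^*_{ik}c_{ij}.
\end{equation}
The $T_{kj}$ represent $gl(N)$, and $Q$ commutes with all $E_{kj}\otimes1+1\otimes T_{kj}$. Each eigenspace of $Q$ therefore contains a highest weight vector $\xi=\sum_ke_k\otimes\xi_k$. Its components obey $T_{kj}\xi_k=-\xi_j$ for $k<j$. If $j$ is the largest index with $\xi_j\neq0$, then
\begin{equation}
(Q\xi)_j=\sum_{k\leq j}T_{kj}\xi_k=(T_{jj}-j+1)\,\xi_j .
\end{equation}
Since $T_{jj}\geq0$, every eigenvalue of $Q$ is at least $1-N$. Hence $\|B\|^2\leq2N-1$.

On the fermionic Fock space over $\mathcal H\otimes\mathbb C^{N^2}$, represent the fields by
\begin{equation}
(\psi_x)_{ij}=N^{-1/2}\bigl[a(u_x\otimes e_{ji})+a^*(v_x\otimes e_{ij})\bigr].
\end{equation}
By Wick's theorem their vacuum expectation values are those of (\ref{prop}). The creation part of $\psi_x$ is a multiple of a copy of $B$ and the annihilation part is a multiple of a copy of $B^*$. Thus $\|\psi_x\|\leq2\sqrt2\,\gamma\leq3\gamma$. The normalized partial trace $\tau$ does not increase operator norms. It follows that for every monomial and every $N$,
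\begin{equation}
\bigl|\EE_CP\bigr|\leq(3\gamma)^{|P|}.
\label{gram}
\end{equation}
The bound remains true if numerical matrices of norm at most one are inserted anywhere in the traces. It has no bosonic analogue, because Gaussian moments at fixed $N$ grow factorially.

\subsection{Combinatorics of Ribbon Graphs}

The space $\cA_n$ is complete, and $|a^{(h)}|\leq(2h)!\,\|a\|/3$. If $r_H(a)$ denotes the remainder in (\ref{Anorm}), then
\[
r_H(aa')=r_H(a)\,a'+\sum_{h<H}a^{(h)}N^{-2h}\,r_{H-h}(a').
\]
Since $\sum_{h=0}^H(2h)!\,(2H-2h)!\leq3\,(2H)!$, we have $\|aa'\|\leq\|a\|\,\|a'\|$. So $\cA_n$ is a Banach algebra.

Consider a monomial $P$ with $L$ Gaussian letters of Gram constant 1, and $n\geq0$ further Grassmann letters $\eta_1,\dots,\eta_n$ which occur once each and are not integrated. A Wick contraction either splits a trace or merges two:
\begin{equation}
\tau(\psi_xw\,\psi_yw')\to\pm C_{xy}\,\tau(w)\,\tau(w'),\qquad
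\tau(w\,\psi_x)\,\tau(\psi_yw')\to\frac{C_{xy}}{N^2}\,\tau(ww').
\label{rules}
\end{equation}
Therefore
\begin{equation}
\EE_CP=\sum_\sigma c_\sigma\,\tau_\sigma(\eta_1,\dots,\eta_n),
\label{csigma}
\end{equation}
where each $c_\sigma$ is a polynomial in $N^{-2}$. We shall bound it in two ways. We may assume that $L=2k>0$.

Let $\nu_h$ be the number of pairings which carry the factor $N^{-2h}$, so that $|c_\sigma^{(h)}|\leq\nu_h$. Replace the $\eta$'s by $1$ and all other letters by one $M\times M$ GUE matrix $X$ of variance $1/M$. The average of $P$ becomes $\sum_h\nu_hM^{-2h}$, and by H\"older's inequality it is at most $\EE\tr X^L$. The Harer-Zagier formula \cite{hz} reads
\[
\EE\tr X^{2k}=\frac{(2k-1)!!}{M^k}\sum_{j\geq0}2^j\binom kj\binom M{j+1}.
\]
The right-hand side is at most $(k/M)^k\,3^k\,2^M$. Choosing $M=L$ gives
\begin{equation}
\sum_h\nu_h\,L^{-2h}\leq3^L .
\label{count}
\end{equation}

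For the second bound let $N\geq n$, and put $\eta_i=\theta_iX_i$ with Grassmann numbers $\theta_i$. For a permutation $\rho$ take $X_i=(E_{i,\rho(i)}\otimes1_q)\oplus0$, where $q=\lfloor N/n\rfloor$. Then $\tau_\sigma(X)=0$ for $\sigma\neq\rho$, while $\tau_\rho(X)\geq(2n)^{-n}$. So the $\tau_\sigma$ are linearly independent, and (\ref{gram}) gives
\begin{equation}
|c_\sigma(N)|\leq(2n)^n\,3^L .
\label{apriori}
\end{equation}
For $n=0$ this is (\ref{gram}) itself, with $(2n)^n=1$.

If $N\geq L$, then (\ref{count}) bounds the tail $r_H(c_\sigma)$ by $3^L(L/N)^{2H}$. If $N<L$, it bounds the first $H$ terms by the same quantity, and (\ref{apriori}) bounds the whole polynomial. In both cases $|r_H(c_\sigma)|\leq2\,(2n)^n\,3^L(L/N)^{2H}$. Using $L^{2H}\leq(2H)!\,\e^L$ we arrive at
\begin{equation}
\|c_\sigma\|\leq6\,(2n)^n\,9^L\qquad\text{in }\cA_{\max(n,1)} .
\label{genus}
\end{equation}

\section{Topological Expansion of Lattice Models}

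In this section we will prove Theorem 1. The counting of trees done here will be used again in the continuum.

\subsection{Tree Formula}

We use the fermionic tree formula of \cite{bk,ar}. For even polynomials $V_1,\dots,V_k$, the connected Gaussian average is
\begin{equation}
\EE_C(V_1;\dots;V_k)=\sum_T\int_{[0,1]^T}ds~\EE_{s\otimes C}\Bigl[\,\prod_{\{a,b\}\in T}\Delta_{ab}\,\prod_{a=1}^kV_a(\psi^{(a)})\Bigr].
\label{bkar}
\end{equation}
The sum runs over trees on $\{1,\dots,k\}$. The operator $\Delta_{ab}$ contracts one letter of $V_a$ with one letter of $V_b$ through $C$, in all possible ways. The copies $\psi^{(a)}$ have covariance $s_{ab}C_{xy}$, where $s_{aa}=1$ and $s_{ab}$ is the smallest parameter on the path from $a$ to $b$. The matrix $(s_{ab})$ is positive semidefinite. It is thus a Gram matrix of unit vectors, and $s\otimes C$ has the same Gram constant as $C$.

Suppose that the $V_a$ are monomials, and contract the tree lines one at a time. Each joins two parts that were not yet connected, so the second rule in (\ref{rules}) always applies. The result is $N^{2-2k}$ times a product of $k-1$ propagators and a single monomial.

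A vertex with $n$ letters can be attached to $d\geq1$ tree lines in $n!/(n-d)!$ ways. For $y>0$, the binomial theorem and $d\leq2^d$ give
\begin{equation}
\frac{n!}{(n-d)!}\,y^{n-d}\leq d!\,4^{-d}(y+4)^n\leq(d-1)!\,2^{-d}\,(y+4)^n .
\label{attach}
\end{equation}
By Cayley's formula there are $(k-2)!/\prod_a(d_a-1)!$ trees with degrees $d_a$, so that
\begin{equation}
\sum_T\prod_a(d_a-1)!\,2^{-d_a}\leq(k-2)!\qquad(k\geq2).
\label{cayley}
\end{equation}

\subsection{Free Energy and Correlators}

Under the hypothesis of Theorem 1, the vectors $u_x=e_x$ and $v_y=Ce_y$ show that $C$ has Gram constant 1. The perturbation series is
\begin{equation}
F_N=\sum_{k\geq1}\frac{N^{2k-2}}{k!}\,\EE_C(V;\dots;V).
\label{Fseries}
\end{equation}
Insert (\ref{bkar}). The tree lines cancel the power of $N$. By (\ref{genus}) with $n=0$, the average of the remaining monomial has norm at most $6\prod_a9^{|P_a|-d_a}$ in $\cA_1$, where $P_a$ is the monomial chosen at the vertex $a$.

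Now sum over the $P_a$, moving from the leaves to the root. At a vertex other than the root, we first sum over the monomials that contain the label at the end of the incoming line, and then over that label. By (\ref{attach}) with $y=9$ this costs at most $(d_a-1)!\,2^{-d_a}\|V\|_\cX$. The root costs an extra factor $|\cX|$. By (\ref{cayley}), the $k$-th term of (\ref{Fseries}) has norm at most $6|\cX|\,\|V\|_\cX^k/k(k-1)$ for $k\geq2$. The first term has norm at most $6|\cX|\,\|V\|_\cX$. This proves (\ref{Fbound}). It also shows that the Taylor series of the logarithm of the polynomial $t\mapsto\EE_C\,\e^{tN^2V}$ converges for $|t|<2$, so $Z_N\neq0$.

For the correlators we have
\[
N^{2b-2}\langle P_1;\dots;P_b\rangle=\sum_{k\geq0}\frac{N^{2(b+k)-2}}{k!}\,\EE_C(P_1;\dots;P_b;V;\dots;V).
\]
We root the trees at $P_1$, so no factor $|\cX|$ appears. The diameter of $P_1\cdots P_b$ is at most the sum of the diameters of the vertices and the lengths of the tree lines. The $k$-th term is therefore bounded by
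\[
6\,\frac{(b+k-1)!}{k!}\,2^{-k}\,\e^{-\diam(P_1\cdots P_b)}\prod_i\|P_i\|_\cX ,
\]
and summing over $k$ gives (\ref{cumbound}). Finally, $a\mapsto a^{(h)}$ is continuous on $\cA_1$. It can thus be applied term by term, and for single traces it selects the graphs of genus $h$. This completes the proof of Theorem 1.

\section{Renormalization Group Formalism}

In this section we will put the tree estimate into a form that can be iterated over scales. From now on $N\geq4$, and $K$ denotes constants that do not depend on $N$, $J$, $\lambda$ or the scale.

\subsection{Covariances}

For $0\leq m\leq1$ put
\begin{equation}
D_m=G^m_{1,\infty},\qquad\Gamma_m=G^m_{1,16},\qquad D_m'=D_m-\Gamma_m .
\end{equation}
From (\ref{dirac}) we have $D'_m(x)=\frac14D_{4m}(x/4)$.

Our letters will be fields with at most two derivatives. For these, a translation invariant covariance $C$ has a Gram constant whose square is
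\begin{equation}
\int\frac{d^2p}{(2\pi)^2}\,(1+|p|)^4\,\|\hat C(p)\| ,
\label{gramint}
\end{equation}
as one sees by writing $\hat C=\|\hat C\|^{1/2}\cdot\|\hat C\|^{-1/2}\hat C$ in the Fourier integral. We define its {\it decay constant} as the largest of the integrals $\int d^2x\,|\partial^aC_{ss'}(x)|\,\e^{|x|/2}$ with $|a|\leq4$.

The Gram constants of $D_m$, $\Gamma_m$ and $D_m'$ are bounded, since their Fourier transforms are at most $K\e^{-p^2}/|p|$. The decay constants of $\Gamma_m$ and of $D_1$ are also bounded. For the difference between any of the three covariances and its value at $m=0$, the integral (\ref{gramint}) is at most
\[
K\int_1^\infty dt\,\Bigl[t^{-3/2}\bigl(1-\e^{-tm^2}\bigr)+m\,t^{-1}\e^{-tm^2}\Bigr]\leq K\sqrt m ,
\]
and the decay constant of $\Gamma_m-\Gamma_0$ is at most $Km$. The same boundedness statements therefore hold for the interpolations
\begin{equation}
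C_0+\zeta\,(C_m-C_0),\qquad|\zeta|\leq m^{-1/2},\qquad C=D,\ \Gamma,\ D' .
\label{interp}
\end{equation}
We fix $\gamma$ strictly larger than the supremum of all these Gram constants, and $\alpha$ larger than the decay constants of $D_1$ and of the interpolated $\Gamma$'s.

\subsection{Spaces of Interactions}

An interaction is specified, for every $N\geq4$, by its homogeneous parts, which are antisymmetric multilinear forms on Schwartz test fields. Constant terms are dropped. An {\it atom} is an interaction of the form
\begin{equation}
A(\Psi)=\int d^2y~\EE_M\,P\bigl(\partial^{a_1}\Psi_{s_1}(y+x_1),\dots,\partial^{a_n}\Psi_{s_n}(y+x_n);\,\chi_1,\dots,\chi_L\bigr).
\label{atom}
\end{equation}
Here $P$ is a monomial containing each argument once, $n\geq2$ is even, and $|a_i|\leq2$. The {\it internal} letters $\chi_i$ are averaged with any covariance $M$ that has Gram constant 1 and is independent of $N$. The other letters are called {\it external}. The dimension and weight of the atom are
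\begin{equation}
\dim A=\frac n2+\sum_i|a_i|,\qquad w_r(A)=r^n\,9^L\,\e^{\frac12\diam\{x_i\}} .
\end{equation}

Let $\cB_r$ consist of the superpositions $W=\int c(\omega)A_\omega\,d\omega$ of measurable families of atoms over $\sigma$-finite measure spaces, with strongly measurable coefficients $c(\omega)\in\cA_4$, for which
\begin{equation}
\|W\|_r=\inf\int\|c(\omega)\|\,w_r(A_\omega)\,d\omega
\end{equation}
is finite. The infimum is over all such representations. By (\ref{gram}) it dominates the value of each homogeneous part on given test fields, so it is a norm. Absolutely convergent series can be summed by joining representations, so $\cB_r$ is a Banach space. We define $\cB_r^{\rm irr}$ in the same way, using only atoms of dimension at least 3.

For a Gaussian field $\chi$ we introduce
\begin{equation}
\sE_CV=\EE_C\,V(\Psi+\chi),\qquad
\cT_C(V)=\sum_{k\geq1}\frac{N^{2k-2}}{k!}\,\sE_C(V;\dots;V),
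\label{Tdef}
\end{equation}
where $\sE_C(V_1;\dots;V_k)$ is the connected average of the $V_a(\Psi+\chi)$. The second series is the expansion of $N^{-2}\log\sE_C\,\e^{N^2V}$. On homogeneous arguments these averages are finite sums of Feynman graphs, so they do not depend on the representation by atoms.

Let $C$ have Gram constant $\gamma$. In $\sE_CA$, each external letter either stays external or becomes $\gamma$ times a new internal letter. The new internal letters are independent of the old ones, and a direct sum of covariances of Gram constant 1 has Gram constant 1. Hence
\begin{equation}
\|\sE_CV\|_r\leq\|V\|_{r+9\gamma}.
\label{linear}
\end{equation}

Suppose that $C$ also has decay constant $\alpha$, and apply (\ref{bkar}) to $k\geq2$ atoms. The tree lines contract external letters, cancel the factor $N^{2k-2}$ and leave a single monomial. Each surviving external letter again has two options, of total weight $r+9\gamma$, and every choice gives an atom, a constant or zero. Its diameter is at most the sum of the old diameters and the lengths of the tree lines. The integral over the $k-1$ relative positions therefore costs at most $\alpha^{k-1}$. Using (\ref{attach}) with $y=r+9\gamma$ and then (\ref{cayley}), we obtain
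\begin{equation}
\bigl\|N^{2k-2}\,\sE_C(V_1;\dots;V_k)\bigr\|_r\leq(k-2)!\;\alpha^{k-1}\prod_a\|V_a\|_{r+9\gamma+4}.
\label{treebound}
\end{equation}

\subsection{Recursion Relation}

Define the rescaling $(SV)(\Psi)=V\bigl(\frac12\Psi(\cdot/4)\bigr)$. It multiplies an atom by $4^{2-\dim A}$ and divides the $x_i$ by 4. Moreover $\sE_{D_{4m}}S=S\,\sE_{D'_m}$.

Let $\cL$ be the span over $\cA_4$ of the atoms of dimension at most 2 with $L=0$ and all $x_i=0$. Since the $\tau_\sigma$ with $n\leq4$ are linearly independent, the linear relations among these atoms do not depend on $N\geq4$. So $\cL$ has a finite basis over $\cA_4$, which we choose to be homogeneous in dimension, and we norm it by its coordinates. Put
\begin{equation}
r_0=54\gamma+8,\qquad\cE=\cL\oplus\cB^{\rm irr}_{r_0}.
\end{equation}
The sum is direct. Indeed, the component in $\cL$ is determined by the Taylor polynomials at zero momentum of the two-point vertex function to first order and of the four-point vertex function to zeroth order. The space $\cE$ embeds continuously in $\cB_{r_0}$. On it, $S$ multiplies local terms of dimension 1 by 4, fixes those of dimension 2, and has norm at most $\frac14$ on $\cB^{\rm irr}_{r_0}$.

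We claim that
\begin{equation}
S:\cB_{r_0/2}\to\cE\quad\text{is bounded.}
\label{Sbound}
\end{equation}
For atoms of dimension at least 3 this follows from $4^{2-\dim A}\,r_0^n\leq16\,(r_0/2)^n$. In an atom of lower dimension we have $n\leq4$, and we Taylor expand the external letters about $y+x_1$ through total dimension 2. The integral remainder is a superposition of atoms of dimension 3, with at most two derivatives and no larger diameter. All Taylor coefficients are at most $K(1+\diam)^2$, and this is absorbed because $S$ divides diameters by 4. In the terms of the Taylor polynomial we average over the internal letters using (\ref{csigma}). By (\ref{genus}) the resulting coordinates in $\cL$ are at most $K9^L$, which is covered by the weight. This proves (\ref{Sbound}).

At scale $j$ we measure lengths in units of $4^{-j}$. The mass is then $m_j=4^{-j}$, and the covariance still to be integrated is $D_{m_j}$. The effective interactions are defined by
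\begin{equation}
V_J=g^{(J)}O_1+4^{-J}\mu^{(J)}O_0,\qquad V_{j-1}=S\,\cT_{\Gamma_{m_j}}(V_j),\qquad U=\cT_{D_1}(V_0).
\label{Vflow}
\end{equation}
We pass to Wick ordered variables by writing $V_j=\sE_{-D_{m_j}}\widetilde W_j$. Since $\sE_{D'}\sE_\Gamma\sE_{-D}=1$, the recursion in (\ref{Vflow}) holds if
\begin{equation}
\widetilde W_{j-1}=S\widetilde W_j+\cN_{m_j}(\widetilde W_j),
\label{Wflow}
\end{equation}
where $\cN_m(W)=\sum_{k\geq2}\cN_m^{(k)}(W,\dots,W)$ is the non-linear part of $S\,\sE_{D'_m}\cT_{\Gamma_m}(\sE_{-D_m}W)$.

The three operations inside $S$ lower $r$ by $27\gamma+4=r_0/2$ in total. Thus (\ref{linear}), (\ref{treebound}) and (\ref{Sbound}) give the first of the following bounds on multilinear maps of $\cE$:
\begin{equation}
\|\cN_m^{(k)}\|\leq K^k,\qquad\|\cN^{(k)}_m-\cN^{(k)}_0\|\leq K^k\sqrt m .
\label{Nbound}
\end{equation}
To get the second, note that the first also holds for the covariances (\ref{interp}). On arguments of bounded degree, which are dense, $\cN^{(k)}$ is a polynomial in $\zeta$. Its coefficients lie in $\cE$ by Lagrange interpolation. The Schwarz lemma on the disc $|\zeta|\leq m^{-1/2}$ then compares $\zeta=1$ with $\zeta=0$.

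\subsection{Symmetries and the Beta Function}

The massless covariances and $O_1$ are invariant under the following transformations:
\begin{itemize}
\item colour and chiral flavour rotations $\psi_\pm\to u\psi_\pm v_\pm$, $\bar\psi_\pm\to v_\pm^{-1}\bar\psi_\pm u^{-1}$, with $u,v_\pm\in U(N)$;
\item rotations of the plane, under which $\psi_\pm$ and $\bar\psi_\pm$ have spin $\pm\frac12$;
\item the reflection $x_2\to-x_2$ combined with the exchange of $+$ and $-$.
\end{itemize}
Let $\cE_0\subset\cE$ be the closed subspace of invariant elements. Let $\cE_1\supset\cE_0$ be defined in the same way with $v_+=v_-$. Taking the local part commutes with these transformations. Hence $S$ and $\cN_0$ preserve $\cE_0$, while $S$ and all $\cN_m$ preserve $\cE_1$.

In $\cE_1$, a local term of dimension 1 must have spin zero and be a reflection invariant singlet, so it is a multiple of $O_0$. In $\cE_0$, each term contains as many $\psi_s$ as $\bar\psi_s$ for each $s$. A quadratic term then needs a derivative to have spin zero, and a quartic term must be a colour invariant bilinear form in $\cJ_+$ and $\cJ_-$. The elements of $\cE_0$ are therefore
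\begin{equation}
W=g\,O_1+f\,O_2+z\,O_3+R,\qquad g,f,z\in\cA_4,\quad R\in\cB^{\rm irr}_{r_0},
\label{coords}
\end{equation}
with invariant $R$ and
\[
O_2=\int\tau(\cJ_+)\,\tau(\cJ_-),\qquad O_3=\int\tau(\bar\psi_+\partial_-\psi_++\bar\psi_-\partial_+\psi_-).
\]

We need the local part of $\cN_0^{(2)}(W,W)$ when $R=0$. Because of the Wick ordering there are no self-contractions. Before rescaling, this term is $N^2/2$ times the sum of the graphs joining two copies of $W$ by lines $D_0$, minus the same graphs with lines $D_0'$. A graph with one line has the net propagator $\Gamma_0$, whose Fourier transform vanishes at $p=0$.

The coupling $z$ does not contribute. The graph with two vertices $O_3$ and one line has vertex function $O(p^3)$. The graph joining $O_3$ to a quartic vertex by one line vanishes at zero momentum. With two lines it is a local term of dimension 1, which is zero by symmetry.

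Two quartic vertices joined by three lines give a multiple of $O_3$ that is quadratic in $g$ and $f$. If they are joined by two lines, rotation invariance leaves only the case of one $+$ line and one $-$ line. Let $t^a$ be a basis of Hermitian matrices with $\tr t^at^b=\delta^{ab}$ and $t^0=N^{-1/2}\,1$, and let $j^a_\pm=\tr t^a\cJ_\pm$. Then
\[
O_1=-\frac1N\int\sum_{a\neq0}j_+^aj_-^a,\qquad O_2=\frac1N\int j_+^0j_-^0 .
\]
For constant external fields, the two single contractions of $j_\pm^a(x)$ with $j_\pm^b(y)$ add up to
\[
-\frac1N\,G_{\pm\pm}(x-y)\,\tr\bigl([t^a,t^b]\cJ_\pm\bigr),
\]
because $G_{\pm\pm}$ is odd. In particular $O_2$ drops out. Completeness of the $t^a$ gives
\[
\sum_{a,b}\tr\bigl([t^a,t^b]\cJ_+\bigr)\tr\bigl([t^a,t^b]\cJ_-\bigr)=2N^2\bigl[\tau(\cJ_+)\,\tau(\cJ_-)-\tau(\cJ_+\cJ_-)\bigr].
\]
The factors $\frac{N^2}2\cdot\frac1{N^2}\cdot\frac1{N^2}\cdot2N^2$ multiply to 1. From (\ref{dirac}),
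\[
(D_0)_{\pm\pm}(x)=\frac{1-\e^{-|x|^2/4}}{2\pi(x_1\pm ix_2)} .
\]
The quartic local part is thus $g^2O_1$ times the Frullani integral
\begin{equation}
\int d^2x\,\Bigl(|(D_0)_{++}|^2-|(D_0')_{++}|^2\Bigr)=\int_0^\infty\frac{d\varrho}{2\pi\varrho}\Bigl[(1-\e^{-\varrho^2/4})^2-(1-\e^{-\varrho^2/64})^2\Bigr]=\beta .
\end{equation}

Combining this with (\ref{Nbound}), we conclude that for small $W\in\cE_0$
\begin{equation}
\cN_0(W)=(\beta g^2+e^g)\,O_1+e^fO_2+e^zO_3+e^R,
\end{equation}
where the error terms are holomorphic in $W$ and obey
\begin{equation}
\begin{aligned}
\|e^g\|+\|e^f\|&\leq K\bigl(\|W\|^3+\|W\|\,\|R\|\bigr),\\
\|e^z\|&\leq K\bigl(\|g\|^2+\|f\|^2+\|W\|^3+\|W\|\,\|R\|\bigr),\\
\|e^R\|&\leq K\|W\|^2 .
\end{aligned}
\label{errors}
\end{equation}

\section{Continuum Limit}

In this section we will solve (\ref{Wflow}) and prove Theorem 2. The couplings belong to $\cA_4$, so a single fixed point argument treats all values of $N$ and all orders of the genus expansion together.

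\subsection{Flow Equations}

We look for a solution of the form $\widetilde W_j=W_j+\delta_j$. Here $W_j\in\cE_0$ solves the massless recursion $W_{j-1}=SW_j+\cN_0(W_j)$ and has coordinates $g_j=\lambda_j+u_j$, $f_j$, $z_j$, $R_j$ as in (\ref{coords}). The correction is $\delta_j=\mu_jO_0+\rho_j\in\cE_1$, where $\rho_j$ has no local part of dimension 1. It must satisfy
\[
\delta_{j-1}=S\delta_j+d_j,\qquad d_j=\cN_{m_j}(W_j+\delta_j)-\cN_0(W_j)=d_j^\mu O_0+d_j^\rho .
\]
Since $\lambda_{j-1}=\lambda_j/(1-\beta\lambda_j)$, the equation for $g_j$ can be written as
\[
u_{j-1}=\frac{\lambda_{j-1}^2}{\lambda_j^2}\,u_j+e_j^u,\qquad\|e^u_j\|\leq\|e^g_j\|+K\bigl(\lambda_j^3+\lambda_j^2\|u_j\|+\|u_j\|^2\bigr).
\]

We impose the renormalization conditions $u_0=\mu_0=0$, and require $f$, $z$, $R$ and $\rho$ to vanish at $j=J$. The recursion and these boundary conditions follow from the system
\begin{equation}
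\begin{aligned}
u_j&=-\lambda_j^2\sum_{1\leq k\leq j}\frac{e^u_k}{\lambda_{k-1}^2},&\qquad\mu_j&=-\sum_{1\leq k\leq j}4^{k-j-1}d^\mu_k,\\
f_j&=\sum_{j<k\leq J}e^f_k,&z_j&=\sum_{j<k\leq J}e^z_k,\\
R_j&=\sum_{j<k\leq J}S^{k-j-1}e^R_k,&\rho_j&=\sum_{j<k\leq J}S^{k-j-1}d^\rho_k .
\end{aligned}
\label{system}
\end{equation}
We read it for all $j\geq0$ and all $J\leq\infty$ as a fixed point equation $\xi=\Phi_J(\xi)$ for $\xi=(u_j,f_j,z_j,R_j,\delta_j)_{j\geq0}$, with the norm
\begin{equation}
\|\xi\|=\sup_j\,\max\left\{\frac{\|u_j\|}{\lambda_j^{5/4}},\ \frac{\|f_j\|}{\lambda_j^{5/4}},\ \frac{\|z_j\|}{\lambda_j^{7/8}},\ \frac{\|R_j\|}{\lambda_j^{3/2}},\ \frac{\|\delta_j\|}{\epsilon_j}\right\},\qquad\epsilon_j=\lambda^{3/2}\,2^{-j/2}.
\end{equation}

Let $\lambda$ be small and $\|\xi\|\leq1$. Then $\|W_k\|+\|\delta_k\|\leq K\lambda_k^{7/8}$, and (\ref{errors}) gives
\[
\|e^u_k\|+\|e^f_k\|\leq K\lambda_k^{19/8},\qquad\|e_k^z\|\leq K\lambda_k^2,\qquad\|e^R_k\|\leq K\lambda_k^{7/4}.
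\]
Likewise (\ref{Nbound}) gives
\[
\|d_k\|\leq K\lambda_k^{7/8}\epsilon_k+K2^{-k}\lambda_k^{7/4}\leq K\lambda_k^{1/4}\epsilon_k .
\]
We have $\sum_{k>j}\lambda_k^p\leq\lambda_j^{p-1}/\beta(p-1)$ for $p>1$, and $\sum_{1\leq k\leq j}\lambda_k^{3/8}\leq K\lambda_j^{-5/8}$. Also, $S$ has norm at most $\frac14$ on the $R$'s and at most 1 on the $\rho$'s. The components of $\Phi_J(\xi)$ therefore obey
\begin{equation}
\|u_j\|+\|f_j\|\leq K\lambda_j^{11/8},\quad\|z_j\|\leq K\lambda_j,\quad\|R_j\|\leq K\lambda_j^{7/4},\quad\|\delta_j\|\leq K\lambda^{1/4}\epsilon_j .
\label{improved}
\end{equation}
The difference $\Phi_\infty-\Phi_J$ consists of the last four sums in (\ref{system}), taken over $k>\max(j,J)$. On the unit ball we thus have
\begin{equation}
\|\Phi_J(\xi)\|\leq K\lambda^{1/8},\qquad\|\Phi_J(\xi)-\Phi_\infty(\xi)\|\leq K\lambda_J^{1/8}.
\end{equation}

Each component of $\Phi_J$ is holomorphic. By Cauchy's estimate, $\Phi_J$ has Lipschitz constant at most $K\lambda^{1/8}$ on the ball of radius $\frac12$. For small $\lambda_*$ it maps this ball to itself with Lipschitz constant at most $\frac12$. Its fixed point $\xi^J$ satisfies (\ref{improved}), and
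\begin{equation}
\|\xi^J-\xi^\infty\|\leq K\lambda_J^{1/8}.
\label{xiconv}
\end{equation}

For finite $J$ we have $\widetilde W_J=g_JO_1+\mu_JO_0$. Undoing the Wick ordering adds a local invariant of dimension 1, which is a multiple of $O_0$. So $V_J$ has the form required in (\ref{Vflow}), and this defines $g^{(J)}=g_J$ and $\mu^{(J)}$. The asserted estimate on $g^{(J)}$ is contained in (\ref{improved}).

These couplings are real. Complex conjugation of coefficients, combined with $x_2\to-x_2$, fixes the covariances and $O_0,\dots,O_3$. It therefore fixes all iterates of $\Phi_J$ starting from $0$.

Finally, the last step of (\ref{Vflow}) is covered by (\ref{linear}) and (\ref{treebound}). It is a holomorphic map $\widetilde W_0\mapsto U=\widetilde W_0+O(\|\widetilde W_0\|^2)$ into $\cB_{r_0/2}$. By (\ref{improved}) and (\ref{xiconv}),
\begin{equation}
U^J\to U^\infty,\qquad U^\infty=\lambda\,O_1+z_0\,O_3+O(\lambda^{11/8})\qquad\text{in }\cB_{r_0/2}.
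\label{Uconv}
\end{equation}

\subsection{Correlation Functions and the Planar Limit}

Introduce the source $\eta=\sum_k\theta_k\tr X_k\Psi(\varphi_k)$ with Grassmann numbers $\theta_k$. Let $\phi_k^J$ be the $\mathbb C^4$-valued function obtained by convolving $\varphi_k$ with the covariance $G^1_{16^{-J},\infty}$. Completing the square and letting $\ell\to\infty$, as justified in appendix A, gives
\begin{equation}
\log\langle\e^\eta\rangle=\tfrac12\,\EE\,\eta^2+N^2\,U^J\Bigl(\frac1N\sum_k\theta_kX_k\,\phi_k^J\Bigr).
\label{gen}
\end{equation}
As $J\to\infty$, $\phi_k^J$ converges in Schwartz space to a function $\phi_k$. The position integral of an atom is bounded uniformly in the $x_i$ by the $L^1$ norm of one factor times the supremum norms of the others. Together with (\ref{gram}) and (\ref{Uconv}) this proves the convergence in (i). Covariance follows from the invariance of $U^J$.

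Applying (\ref{csigma}) to each atom of degree $n$ in (\ref{gen}) gives the form (\ref{colour}). The free term has this form too. By (\ref{genus}), the interacting part of $\cG_\sigma$ is a continuous multilinear function of $U^J\in\cB_{r_0/2}$ and of the $\phi_k^J$, with values in $\cA_{\max(n,4)}$. This proves (ii) for $\cG_\sigma$.

By (\ref{gen}), the correlator $\langle P_1;\dots;P_b\rangle$ is a finite sum of connected graphs. In each of them the letters of the $P_i$ are contracted with one another, or with all the external letters of $k$ copies of $N^2U^J$. Contracting along a spanning tree first produces the factor $N^{2k}N^{2-2(b+k)}=N^{2-2b}$. By (\ref{rules}), the other contractions give a non-negative power of $N^{-2}$ times a monomial in the internal letters. Then (\ref{genus}) with $n=0$ shows that $N^{2b-2}$ times the graph is a continuous function of $U^J$ and the smeared propagators, with values in $\cA_4$. This completes (ii).

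If $\varphi_k$ has compact support, then $\phi_k$ and its derivatives are $O(\e^{-3|x|/4})$. Suppose that $\varphi_2$ is translated by $a$ and $\varphi_1$ is not. In any atom, with $x_1$ and $x_2$ the positions attached to these two functions,
\[
|a|\leq|y+x_1|+\diam\{x_i\}+|y+x_2-a| .
\]
A factor $\e^{|a|/2}$ is therefore absorbed by the weight of the atom and by the decay of $\phi_1$ and $\phi_2$. The free two-point term decays faster. This proves (iii).

Since the mass is non-zero, the map $\varphi_k\mapsto\phi_k$ is a bijection of Schwartz space. We may thus take $\phi_1,\dots,\phi_4$ to be one fixed positive Gaussian $\phi$, placed in the components $\psi_+,\bar\psi_+,\psi_-,\bar\psi_-$ respectively. For $\sigma=(1234)$, (\ref{Uconv}) then gives
\begin{equation}
\cG_\sigma=\pm\lambda\int d^2x~\phi(x)^4+O(\lambda^{11/8})\qquad\text{in }\cA_4 .
\end{equation}
Its planar term is non-zero once $\lambda_*$ is small enough. This proves (iv), and with appendix A it completes the proof of Theorem 2.

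\appendix

\section{The Infinite Volume Limit}

In this appendix we will show that the torus partition function does not vanish for large $\ell$, and derive (\ref{gen}). The cutoff $J$ is fixed throughout. At scale $j$ the torus has side $4^j\ell$.

An element of $\cB_r$ defines a functional of periodic fields if we restrict the $y$ integral in (\ref{atom}) to one period. This functional is determined by the vertex functions at the allowed momenta, so it does not depend on the representation. For a periodized covariance, (\ref{gramint}) is replaced by a Riemann sum. Since $m_j>0$, the integrand is continuous and rapidly decreasing. The finitely many covariances that we need thus have Gram constant $\gamma$ for large $\ell$.

Put $r_1=r_0-9\gamma$. Let $C$ be one of the covariances $\Gamma_{m_j}$ or $D_1$, and let $V\in\cB_{r_1}$ with $\alpha\|V\|_{r_1}<1$. Fix a nearly optimal representation of $V$, and repeat the proof of (\ref{treebound}) on the torus. Writing each tree line as a sum over images unfolds the relative positions to $\mathbb R^2$. The torus version of $\cT_C(V)$ is then represented by the same superposition of atoms as on the plane, with the same bound. The only change is that the new internal letters have the periodized covariance.

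This covariance converges pointwise as $\ell\to\infty$. Atoms with more than $L_0$ internal letters contribute arbitrarily little for large $L_0$, uniformly in $\ell$. In the other atoms we expand the internal average by Wick's theorem and use dominated convergence. The torus version therefore converges to $\cT_C(V)$ in $\cB_{r_0/2}$. By the multilinear bound (\ref{treebound}), this remains true if on the torus $V$ is replaced by elements $V^\ell\to V$ of $\cB_{r_1}$.

The map $S:\cB_{r_0/2}\to\cB_{r_1}$ is bounded, and $\alpha\|V_j\|_{r_1}\leq K\lambda<1$ along the trajectory of section 5.1. By induction over the $J+1$ steps of (\ref{Vflow}), the torus flow exists for large $\ell$, and it ends at an element $U^{J,\ell}$ which converges to $U^J$ in $\cB_{r_0/2}$.

It remains to identify this flow with the functional integral. Fix $N$ and $\ell$. In the definition of $\cB_r$, use complex coefficients, keep the constants, and omit the $y$ integral and the diameter factor. A product of such atoms is again an atom and the weights multiply, so we obtain a Banach algebra of functionals on the torus. It contains the restrictions of elements of $\cB_r$, and (\ref{linear}) holds for it. In particular the regularized model is well defined by its power series, and $\sE_C\,\e^{tN^2V}$ is entire in $t$.

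The series (\ref{Tdef}) for $tV$ converges for $|t|\leq1$. So does its constant term $\kappa(t)$, which obeys the same tree bound times the volume. The two sides of
\[
\sE_C\,\e^{tN^2V}=\exp N^2\bigl(\kappa(t)+\cT_C(tV)\bigr)
\]
have the same Taylor series, so they agree at $t=1$. Using $\sE_D=\sE_{D'}\sE_\Gamma$ and rescaling at each step, we find
\begin{equation}
\EE\,\exp N^2\bigl(g^{(J)}O_1+\mu^{(J)}O_0\bigr)(\Psi+\chi)=Z\,\exp N^2U^{J,\ell}(\Psi),
\end{equation}
where the partition function $Z$ is a finite product of exponentials and hence is non-zero. Completing the square gives (\ref{gen}) on the torus, with $U^{J,\ell}$ and the periodizations of the $\phi_k^J$. The position integral of each atom converges boundedly to its value on the plane, and $U^{J,\ell}\to U^J$. This yields (\ref{gen}).

\end{document}
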